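# Sequential algorithms beyond 1 − 1/e for mobile multi-agent sensing with decaying sensors in random order

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent systems; Submodular functions; Online algorithms; Random order; Approximation ratio

## Abstract

In the mobile multi-agent sensing problem, heterogeneous agents choose positions so as to maximize the expected number of detected events. The sequential greedy algorithm fixes the agents one at a time in a random order, and its best known guarantee is 0.5096. We ask what can be achieved in this format when strategy sets are finite and computation is unrestricted. For arbitrary detection probabilities, the optimal ratio is exactly $1-1/e$. Our main theorem shows that the Elfes sensing model is strictly easier. If the product of each agent's decay factor and sensing radius is at least a constant $\beta>0$, a sequential algorithm attains $1-1/e+c(\beta)$ for some $c(\beta)>0$. This holds in every metric space, however much the agents differ from one another. The constant $c(\beta)$ is not made explicit. In general metric spaces it must vanish as $\beta\to0$. Under an adversarial order, no algorithm exceeds $1/2$, even on a line.

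## 1. Introduction

A fleet of mobile sensors can watch many more sites than it has members, provided that its moves are coordinated. Lee et al. (2021) formulated this task as the mobile multi-agent sensing problem. Each agent has its own travel limit, sensing radius and decay factor. Detection follows the Elfes model, in which the probability of detecting an event falls exponentially with distance.

Lee et al. recommend the sequential greedy algorithm, which takes the agents in a random order and fixes each position without looking at later agents. They prove bounds that depend on the instance, and they call for algorithms with better ratios. This leaves a basic question: how much must be lost by committing the agents one at a time? For greedy, the best known worst-case guarantee is 0.5096. The natural target is $1-1/e\approx0.632$, the guarantee of the standard algorithms that see the whole fleet.

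In this paper, we show that a sequential algorithm can pass this target. Suppose that the order is uniformly random and that $\lambda_i\delta_i\ge\beta>0$ for every agent, where $\lambda_i$ is the decay factor and $\delta_i$ is the sensing radius. The condition says that the detection probability falls by a fixed factor before it is cut off. We prove a ratio of $1-1/e+c(\beta)$ with $c(\beta)>0$ (Theorem 2). The constant does not depend on the metric, the size of the instance, or the differences between the agents.

As a first step, we prove the ratio $1-1/e$ for arbitrary detection probabilities (Theorem 1). We also show that neither the decay nor the random order can be dropped from Theorem 2 (Theorems 3 and 4). Table 1 summarizes the results.

**Table 1.** Best ratio of a randomized sequential algorithm with unrestricted computation.

| Detection probabilities | Adversarial order | Random order |
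|---|---|---|
| Arbitrary | $1/2$ | $1-1/e$ |
| Elfes, $\lambda_i\delta_i\ge\beta>0$ | $1/2$ | strictly above $1-1/e$ |

These results measure the cost of not knowing the later agents. We do not bound running times or compute $c(\beta)$. Unlike greedy, our algorithms use the number of agents and the strategy sets of the earlier agents.

### 1.1. Related work

For a monotone submodular function under a partition matroid, the sequential greedy algorithm has ratio $1/2$ in every order (Fisher et al., 1978). Offline, $1-1/e$ is attainable in polynomial time (Calinescu et al., 2011). Bhore et al. (2026) exceed $1-1/e$ for offline budgeted coverage by disks and other geometric objects.

For online submodular welfare, Kapralov et al. (2013) proved $1-1/e$ under independent, identically distributed arrivals. Korula et al. (2018) proved 0.5052 in random order. Buchbinder et al. (2020) raised this to 0.5096 and extended it to partition matroids. They also gave a coverage instance on which greedy obtains only $7/12$ in every order. Ratios above $1-1/e$ in random order are known for bipartite matching (Karande et al., 2011; Mahdian and Yan, 2011).

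An information-theoretic barrier at $1-1/e$ for online coverage welfare is due to Udwani and Wajc; see Esfandiari and Hajiaghayi (2026, Section 9.3). Abdi et al. (2026) adapt it to a cardinality constraint. Theorem 3 is a short version of this barrier for our model.

We use posterior sampling (Thompson, 1933) together with the minimax theorem. Kesselheim et al. (2026) developed this combination as a method for designing online algorithms. We also use the fact that the latest arrival is a uniformly random member of the arrived set, as in Kesselheim et al. (2013). Improving on independent rounding by choosing between two candidates is an idea familiar from Fahrbach et al. (2022).

Two ingredients are added here. The first is a sharp inequality for posterior sampling in random order, with a term that controls the cases of near-equality. The second is an argument that these cases cannot be hard instances of the Elfes model.

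Section 2 states the problem. Section 3 presents the algorithms and proves their ratios. Section 4 gives the upper bounds, and Section 5 concludes.

## 2. Problem statement

Let $A=\{1,\dots,M\}$ be the agents and $B$ a finite set of nodes with weights $E_j\ge0$. Agent $i$ has a finite nonempty set $\mathscr X_i$ of strategies. A strategy $x$ detects an event at node $j$ with probability $p(x,j)$. For a function $\varphi$ on $B$, write $\langle\varphi\rangle=\sum_jE_j\varphi(j)$. We choose one $x_i\in\mathscr X_i$ for each agent to maximize

$$f(x_1,\dots,x_M)=\Big\langle 1-\prod_{i\in A}\big(1-p(x_i,\cdot)\big)\Big\rangle. \tag{1}$$

For each instance, we fix an optimal solution $O=(O_1,\dots,O_M)$.

**Definition 1.** Let $\beta>0$. An instance is *$\beta$-Elfes* if its nodes and strategies are points of a metric space with distance $d$, and for every $x\in\mathscr X_i$,

$$p(x,j)=\begin{cases}e^{-\lambda_id(x,j)},& d(x,j)\le\delta_i,\\ 0,&\text{otherwise,}\end{cases}\qquad\text{where }\lambda_i\delta_i\ge\beta. \tag{2}$$

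In Lee et al. (2021), the space is the plane, and $\mathscr X_i$ is a finite set of positions within the travel limit of agent $i$.

**Definition 2.** A *sequential algorithm* knows the nodes, their weights and $M$. When agent $i$ arrives, the algorithm learns its *data*, that is, its index, strategies and sensing parameters. It must then choose $x_i$ irrevocably. It has *ratio $r$* on a class of instances if $\mathbb Ef\ge rf(O)$ on every instance in the class. Unless stated otherwise, the order of arrival is uniformly random.

A *prior* is a finitely supported distribution on instances that have the same nodes, weights and $M$.

**Lemma 1.** *Suppose that for every prior on a class, some sequential algorithm satisfies $\mathbb Ef\ge r\,\mathbb Ef(O)$. Then a single sequential algorithm has ratio $r$ on the class.*

**Proof.** Fix the nodes, weights and $M$, and take a finite family of instances with $f(O)>0$. Only finitely many deterministic algorithms differ on this family. Any distribution on the family, reweighted by $1/f(O)$, is a prior. The minimax theorem therefore gives a randomized algorithm with ratio $r$ on the family.

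An algorithm for the whole class is a point in a product of finite-dimensional simplices, one for each history. This product is compact, and each instance imposes a closed condition. Every finite set of these conditions can be met, so all can be met together. □

## 3. Algorithms and approximation ratios

Fix a prior, and scale the weights so that $\mathbb Ef(O)=1$. The algorithm draws $M$ independent uniform numbers in $[0,1]$ and assigns them to the arrivals in increasing order. The agents then have independent uniform *arrival times* $\tau_i$. Let $S_t=\{i:\tau_i\le t\}$, and let $\mathscr F_t$ consist of the times and data of these agents.

### 3.1. Posterior sampling algorithm

Define the *share* of agent $i$ by

$$g_i(j)=p(O_i,j)\prod_{k<i}\big(1-p(O_k,j)\big).$$

The shares at a node sum to its detection probability under $O$.

A *replica at $S\subseteq A$* is a sample $(\hat O_i,\hat g_i)_{i\in S}$ from the conditional law of $(O_i,g_i)_{i\in S}$ given the data of $S$.

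> **Algorithm 1. Posterior sampling algorithm**
>
> When agent $i$ arrives, draw a fresh replica at $S_{\tau_i}$. Choose $\hat O_i$ and record $a_i=\hat g_i$.

We call this strategy, together with $a_i$, the *pick* of agent $i$. Given the instance and the times, the picks are independent. Put

$$W_t=\prod_{\tau_i\le t}(1-a_i),\qquad \sigma_t=\mathbb E\Big[\prod_{\tau_i>t}(1-a_i)\,\Big|\,\mathscr F_t\Big].$$

The value of Algorithm 1 is at least $\langle1-W_1\rangle$.

For the analysis, give each node a hidden *label* $J\in A\cup\{0\}$. Given the instance, it equals $i\in A$ with probability $g_i(j)$, independently of everything else. Let $w(\varphi)=\langle\varphi\mathbf 1_{J\ne0}\rangle$. Then

$$\mathbb E_\mu\varphi=\mathbb E\,w(\varphi)$$

defines a probability measure $\mu$ under which the node is also random. Conditioning under $\mu$ always includes the node. We identify sets of nodes with their indicator functions.

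For each node, define

$$m(S)=\Pr[J\ne0\mid\text{data of }S],\qquad h_i(S)=\Pr[J=i\mid\text{data of }S,\ J\ne0],\qquad q(S)=\sum_{i\in S}h_i(S),$$

with $h_i(S)=0$ if $m(S)=0$. We abbreviate $m_t=m(S_t)$, $q_t=q(S_t)$ and $h_i=h_i(S_{\tau_i})$. Given the instance and the times, $a_i$ has mean $m_{\tau_i}h_i$. Let

$$U_t=\prod_{\tau_i\le t}(1-h_i),\qquad \bar U_t=\prod_{\tau_i\le t}(1-m_{\tau_i}h_i),\qquad \rho_t=\frac{1-q_t}{1-t}.$$

We use two elementary properties.

- **Forward property.** Under $\mu$, $\rho_t$ is an $\mathscr F_t$-martingale with mean 1, so $\mathbb E_\mu q_t=t$. Given $\mathscr F_t$, the sum $\sum_{\tau_i\le t}h_i$ grows at rate $\rho_t$. Indeed, $1-q_t$ is the conditional probability that $\tau_J>t$, and each absent agent arrives at rate $1/(1-t)$.
- **Backward property.** Given the instance, $S_t$ and the later times, each member of $S_t$ has arrival density $1/t$ at time $t$. In reverse time, the same sum therefore accrues at rate $q_t/t$.

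### 3.2. Two-choice algorithm

A *plan* gives each agent a random strategy $y_i\in\mathscr X_i$ and a function $z_i$ with $0\le z_i\le p(y_i,\cdot)$. These may depend on the instance, the labels, the times, the picks made before $\tau_i$, and independent auxiliary randomness. The plan has *load $C$* if $\sum_iz_i\le C$ at every node. An algorithm cannot observe a plan, but it can sample from its posterior.

> **Algorithm 2. Two-choice algorithm** (input: a plan and $\theta\in(0,1)$)
>
> When agent $i$ arrives:
> 1. Draw the pick of Algorithm 1.
> 2. Draw $(y_i',z_i')$ from the conditional law of $(y_i,z_i\mathbf 1_{J\ne0})$ given $\mathscr F_{\tau_i}$ and the earlier picks.
> 3. Choose $y_i'$ with probability $\theta$. Otherwise choose the pick.

### 3.3. Approximation ratio for arbitrary detection probabilities

**Theorem 1.** *For arbitrary detection probabilities, there is a sequential algorithm with ratio $1-1/e$. More precisely, there is an absolute constant $\alpha>0$ such that, for every normalized prior, Algorithm 1 satisfies*

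$$\mathbb E\langle1-W_1\rangle\ \ge\ 1-\frac1e+\frac\alpha e\int_0^1\mathbb E_\mu\big[U_t(q_t-t)^2\big]dt+\int_0^1\mathbb E_\mu\big[(\bar U_t-U_t)\rho_t\big]dt. \tag{3}$$

**Proof.** The proof rests on two lemmas, in which $x$ and $y$ denote real quantities. For $0<t<1$, put

$$u=1-t,\qquad c=\frac{2+t}5,\qquad \gamma=2c,\qquad F_0=1-\gamma u=\frac{1+2t+2t^2}5,$$

$$\kappa=\frac{(1+\gamma t)^2}4,\qquad c_1=\frac{4u}3\Big(\kappa-\frac t5\Big),\qquad c_2=\frac{1+7t^2}{16},\qquad \nu=\frac1{27\gamma^2}+\frac{c^2}{16c_2}.$$

Both $c_1$ and $c_2-cu/8=(1+2t+37t^2)/80$ are positive. The parameters satisfy

$$c-c_1-c_2\ge\frac1{240}, \tag{4}$$

$$\frac1{4\kappa}+\frac{c^2t^2}{c_2-cu/8}\le1, \tag{5}$$

$$\frac{F_0}{4\kappa}+\frac{c^2t^2}{c_2F_0}\le1, \tag{6}$$

$$\frac{\kappa}{4c^2}\ge\nu+tu(1+F_0)\qquad\text{for }t\le\tfrac12. \tag{7}$$

For (4), we have
$$1200(c-c_1-c_2)=5+t(320-781t+320t^2+192t^3+64t^4).$$
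The tangent at $t=2/3$ gives $192t^3+64t^4\ge331t-152$, and $168-450t+320t^2>0$.

Inequality (5) is equivalent to
$$25-140t+530t^2-68t^3-87t^4-96t^5-16t^6\ge0.$$
The left side is at least $25-140t+263t^2>0$.

In (6), the first term is at most $2/9$, because $25(8\kappa-9F_0)=(1-2t)^2(5+10t+2t^2)$. The second term is at most $7/9$, because this is equivalent to the nonnegativity of
$$35+70t-261t^2-86t^3+346t^4=(3t-2)^2(38t^2+41t)+4t^4+t^3+(79t^2-94t+35).$$

For (7), convexity gives $\kappa/(4c^2)=(1/\gamma+t)^2/4\ge0.09(2+t)^2$ and $1/(27\gamma^2)\le0.058-0.04t$. Next, $c^2/(16c_2)\le u/5$, because
$$5u(1+7t^2)-(2+t)^2=(1-2t)(1-7t+20t^2)+5t^3.$$
Finally, $tu(1+F_0)\le1.2t-0.8t^2$. The left side of (7) thus exceeds the right side by at least $0.102-0.6t+0.89t^2>0$.

**Lemma 2.** *Let $x,y\ge-u$ and $q\in[0,1]$, and put*
$$\Pi=(x+q-t)\big(q(1+\gamma y)-t(1+\gamma x)\big).$$
*Then*

$$\Pi+c_2(x-y)^2\ge-\kappa x^2, \tag{8}$$

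$$\Pi+c_2(x-y)^2\ge-t(x+u)(1+\gamma x)-\nu. \tag{9}$$

**Proof.** Write $\Delta=x-y$, $\eta=q-t$, $G=1+\gamma x$ and $F=1+\gamma y$. Then $F,G\ge F_0>0$. Minimizing over all real $q$ and applying the Cauchy–Schwarz inequality gives

$$-\Pi\le\frac{(Fx+\gamma t\Delta)^2}{4F}\le\Big(\frac F{4\kappa}+\frac{c^2t^2}{c_2F}\Big)(\kappa x^2+c_2\Delta^2). \tag{10}$$

We prove (8) in three cases.

(i) Let $y\le0$, so that $F\in[F_0,1]$. The first factor on the right of (10) is convex in $F$. By (5) and (6), it is at most 1 at both endpoints.

(ii) Let $y>0\ge x$. Then $F\ge1$ and $yx^2\le u\Delta^2/4$. The middle expression in (10) is therefore at most $(x+\gamma t\Delta)^2/4+cu\Delta^2/8$. By (5) and the Cauchy–Schwarz inequality, this is at most $\kappa x^2+c_2\Delta^2$.

(iii) Let $x,y>0$, and write $\Pi=(x+\eta)(\eta-\gamma tx+\gamma qy)$. If $x+\eta\ge0$, then $\Pi\ge(x+\eta)(\eta-\gamma tx)\ge-\kappa x^2$. Otherwise $q<t$, so $\Pi\ge(x+\eta)(\eta-\gamma t\Delta)\ge-(x+\gamma t\Delta)^2/4$, and (5) applies.

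We turn to (9). If $x+\eta\ge0$, then $\Pi\ge-t(x+u)G$. If $x+\eta<0$, write
$$\Pi=(x+\eta)\eta G-\gamma(x+\eta)q\Delta.$$
The first term can be negative only if $x<0$, and it is then at least $-Gx^2/4\ge-1/(27\gamma^2)$. Also $|x+\eta|+q=t-x\le1$, so $|x+\eta|q\le1/4$. Hence the second term plus $c_2\Delta^2$ is at least $-c^2/(16c_2)$. □

The next lemma concerns only the arrival times. It does not require the numbers $h_i(S)$ to be posterior probabilities.

**Lemma 3.** *There is an absolute constant $\alpha\in(0,1]$ such that, for all numbers $h_i(S)\ge0$ with $q(S)=\sum_{i\in S}h_i(S)\le1$,*

$$\mathbb E\Big[\int_0^1e^t\big(q_t+\alpha(q_t-t)^2\big)U_t\,dt+\sum_ie^{\tau_i}(1-q_{\tau_i})h_iU_{\tau_i-}\Big]\le1. \tag{11}$$

**Proof.** Let $R_t(S)$ be the expected part of the expression in (11) that accrues after time $t$, given $S_t=S$ and with $U$ restarted at 1. Then $0\le R_t\le3e$. Put
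$$x(S)=e^{-t}R_t(S)-u,\qquad \eta(S)=q(S)-t.$$
Thus $x$ is bounded and $x\ge-u$. Conditioning on the next arrival gives

$$-\partial_tx(S)=(x+\eta+\alpha\eta^2)(S)+\frac1u\sum_{i\notin S}\Big[x(S+i)-x(S)-h_i(S+i)\,(x+\eta)(S+i)\Big]. \tag{12}$$

Below, expectations are over $S=S_t$, and $K$ denotes an absolute constant that may change between formulas. We show that

$$\Phi(t)=\mathbb E[x+cx^2]$$

is never positive. Letting $t\to0$ then gives $R_0(\varnothing)\le1$, which is (11).

Let $D(S)=\sum_{i\in S}(x(S)-x(S-i))^2$. Let $y(S)$ be the average of the values $x(S-i)$ with weights $h_i(S)$, or $x(S)$ if $q(S)=0$. Then $y\ge-u$ and $(x-y)^2\le D$. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986), applied to the independent indicators of the events $i\in S_t$, states that

$$\operatorname{Var}x\le u\,\mathbb ED. \tag{13}$$

For any function $\psi$, we have $\frac1u\mathbb E\sum_{i\notin S}\psi(S,i)=\frac1t\mathbb E\sum_{i\in S}\psi(S-i,i)$. Differentiating $\Phi$ and using this identity and (12), we obtain

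$$t\Phi'=\mathbb E\Big[\Pi+cD+\frac t5x^2-\alpha t\eta^2(1+\gamma x)\Big]. \tag{14}$$

Consider a time at which $\Phi>0$. We claim that

$$\mathbb E\Big[\Pi+(c_1+c_2)D+\frac t5x^2\Big]\ge-K\Phi. \tag{15}$$

Put $s=-\mathbb Ex$. If $s\le0$, then $s^2\le K\Phi$, so $\operatorname{Var}x\ge\mathbb Ex^2-K\Phi$. If $s>0$, then $s\le c\,\mathbb Ex^2$, so $\operatorname{Var}x\ge(1-cs)\mathbb Ex^2$. In all cases $cs\le cu\le2/5$.

If $cs\le1/4$, then (13) and the definition of $c_1$ give
$$c_1\mathbb ED+\frac t5\mathbb Ex^2\ge\kappa\,\mathbb Ex^2-K\Phi,$$
and (15) follows from (8).

If $cs>1/4$, then $cu>1/4$, so $t<1/2$. Using $\mathbb Ex^2\ge s/c$, we get
$$c_1\mathbb ED+\frac t5\mathbb Ex^2\ge\Big(\frac{c_1}u(1-cs)+\frac t5\Big)\frac sc\ge\frac\kappa{4c^2}.$$
The last step holds because the middle expression increases with $s$ while $cs\le1/2$. Moreover,
$$\mathbb E[(x+u)(1+\gamma x)]=u+sF_0+2\Phi\le u(1+F_0)+2\Phi.$$
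Now (15) follows from (9) and (7).

By (4), (14) and (15),

$$t\Phi'\ge\tfrac1{240}\mathbb ED-K\alpha\,\mathbb E\eta^2-K\Phi. \tag{16}$$

Also $\Pi\ge\eta^2/2-K(x^2+D)$, and the variance bounds above give $\mathbb Ex^2\le\frac53\mathbb ED+K\Phi$. Therefore

$$t\Phi'\ge\big(\tfrac12-K\alpha\big)\mathbb E\eta^2-K\,\mathbb ED-K\Phi. \tag{17}$$

Take the convex combination of (16) and (17) that cancels $\mathbb ED$. For a small enough absolute constant $\alpha$, it gives $t\Phi'\ge-K\Phi$ whenever $\Phi>0$.

Consequently, if $\Phi(t_0)>0$ for some $t_0>0$, then $\Phi$ stays bounded away from zero on $[t_0,1)$. But $\Phi(t)\to0$ as $t\to1$, because $\Pr[S_t=A]\to1$ and $R_t(A)\to0$. Hence $\Phi\le0$. □

We return to Theorem 1. Under $\mu$, the process $e^tU_t\mathbf 1_{\tau_J>t}$ starts at 1 and ends at 0. Taking expectations of its increments, and of those of $e^tU_t$, gives

$$0=1+\mathbb E_\mu\Big[\int_0^1e^t(1-q_t)U_t\,dt-\sum_ie^{\tau_i}(2-q_{\tau_i})h_iU_{\tau_i-}\Big],$$

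$$e\,\mathbb E_\mu U_1=1+\mathbb E_\mu\Big[\int_0^1e^tU_t\,dt-\sum_ie^{\tau_i}h_iU_{\tau_i-}\Big].$$

Subtract the first equation from the second, and apply Lemma 3 for each node and instance. This yields

$$e\,\mathbb E_\mu U_1\le1-\alpha\int_0^1\mathbb E_\mu\big[U_t(q_t-t)^2\big]dt.$$

Finally,
$$\mathbb E\langle1-W_1\rangle=\mathbb E\sum_i\langle m_{\tau_i}h_i\bar U_{\tau_i-}\rangle=\mathbb E_\mu\sum_ih_i\bar U_{\tau_i-}=1-\mathbb E_\mu U_1+\mathbb E_\mu\sum_ih_i(\bar U-U)_{\tau_i-}.$$
By the forward property, the last term is the last integral in (3). This proves (3), and Lemma 1 removes the prior. □

### 3.4. Approximation ratio for the Elfes model

**Theorem 2.** *For every $\beta>0$, there is a constant $c(\beta)>0$ such that some sequential algorithm has ratio $1-1/e+c(\beta)$ on all $\beta$-Elfes instances.*

**Proof.** Suppose not. By Lemma 1, there is a sequence of normalized priors on $\beta$-Elfes instances for which the best expected value of a sequential algorithm is at most $1-1/e+o(1)$. All limits below are taken along this sequence.

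We first show that each node behaves as if it were covered at the constant rate 1. Let $V_t$ be the conditional mean of $W_t$ given the node, the instance and $S_t$.

**Lemma 4.** *For each fixed $t\in(0,1)$, the following limits hold in $L^1(\mu)$:*
$$q_t\to t,\qquad m_t\to1,\qquad m_1\to1,\qquad V_t\to e^{-t},\qquad\sigma_t\to e^{t-1}.$$
*Moreover, $\mu[U_t<\varepsilon]\le2\varepsilon/(1-t)+o(1)$ for each $\varepsilon>0$.*

**Proof.** Both integrals in (3) tend to zero.

With the convention $0/0=0$, we have $\mathbb E_\mu[(1-q_t)/U_t]\le1$. Indeed, when agent $i$ arrives, the number $r=1-q_{\tau_i}$ is at most $1-h_i$, so $r/(1-h_i)\le r+h_i$. The conditional mean of $r+h_i$ is $1-q_{\tau_i-}$.

The Cauchy–Schwarz inequality now gives
$$\mathbb E_\mu|q_t-t|=2\,\mathbb E_\mu(t-q_t)_+\le2\Big(\frac{\mathbb E_\mu[U_t(q_t-t)^2]}{1-t}\Big)^{1/2}.$$
Since $\rho_t$ is a martingale, $\mathbb E_\mu|\rho_t-1|$ is nondecreasing in $t$. Hence $q_t\to t$ for every $t<1$. Markov's inequality for $(1-q_t)/U_t$ gives the bound on $\mu[U_t<\varepsilon]$.

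Let $U_{s,t}=\prod_{s<\tau_i\le t}(1-h_i)$. Apply the backward property to the increments of $s\mapsto e^{-s}U_{s,t}$, and the forward property to those of $s\mapsto e^{s-1}U_{t,s}$. We obtain

$$\mathbb E_\mu\big|\mathbb E_\mu[U_t\mid\text{instance},S_t]-e^{-t}\big|\le\int_0^t\mathbb E_\mu|q_s/s-1|\,ds\to0, \tag{18}$$

$$\mathbb E_\mu\big|\mathbb E_\mu[U_{t,1}\mid\mathscr F_t]-e^{t-1}\big|\le\int_t^1\mathbb E_\mu|\rho_s-1|\,ds\to0. \tag{19}$$

The limits follow by dominated convergence, since both integrands are at most 2.

Next, telescoping gives
$$\bar U_t-U_t\ge\sum_{\tau_i\le t}U_{\tau_i-}h_i(1-m_{\tau_i})U_{\tau_i,t}.$$
For $s\le t$, the forward property gives $\mathbb E_\mu[U_{s,t}\mid\mathscr F_s]\ge1-(t-s)\rho_s\ge1-t$. Also $\mathbb E_\mu[m_t\mid\mathscr F_s]=\mathbb E[m_t^2\mid\mathscr F_s]/m_s\ge m_s$. Therefore
$$\mathbb E_\mu[\bar U_t-U_t]\ge(1-t)\,\mathbb E_\mu[(1-m_t)(1-U_t)].$$
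The integral of the left side tends to zero, by (3) and $\rho_t\to1$. By (18) and the monotonicity of $\mathbb E_\mu m_t$, we get $m_t\to1$ for all $t\in(0,1]$.

It follows that $\mathbb E_\mu\sum_i(1-m_{\tau_i})h_i=\int_0^1\mathbb E_\mu[(1-m_t)q_t/t]\,dt\to0$. We may thus replace $h_i$ by $m_{\tau_i}h_i$ in (18) and (19). Finally, given $\mathscr F_t$, the conditional laws under $\mu$ and under the prior differ by at most $1-m_t$ in total variation. This proves the limits for $V_t$ and $\sigma_t$. □

We measure the worth of a choice for agent $i$ by
$$H_i(z)=w\big(z\,W_{\tau_i-}\,\sigma_{\tau_i}\big).$$
Call a family $(z_i)$ of nonnegative functions *oblivious* if, given the instance and the labels, it is independent of the times and the picks.

**Lemma 5.** *Fix $C$. For oblivious families with $\sum_iz_i\le C$,*

$$\mathbb E\sum_i\Big|\mathbb E\big[H_i(z_i)\mid\text{instance, labels},z\big]-w(z_i)/e\Big|\to0. \tag{20}$$

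*For plans of load $C$,*

$$\mathbb E\sum_iH_i(z_i)\le1/e+o(1). \tag{21}$$

**Proof.** Given $\tau_i=t$, the factor $W_{\tau_i-}$ averages to $V_t$ conditioned on $i\notin S_t$. The factor $\sigma_{\tau_i}$ is $\sigma_t$ conditioned on $i\in S_t$. The left side of (20) is therefore at most
$$C\int_0^1\min\Big\{1,\ \frac{\mathbb E_\mu|V_t-e^{-t}|}{1-t}+\frac{\mathbb E_\mu|\sigma_t-e^{t-1}|}t\Big\}dt,$$
which tends to zero by Lemma 4.

For (21), run Algorithm 2. After averaging over its coins, each node is detected with probability at least $1-\prod_i(1-(1-\theta)a_i-\theta z_i')$. By Taylor's formula in $\theta$, this is at least

$$1-W_1+\theta\sum_i(z_i'-a_i)\prod_{k\ne i}(1-a_k)-\theta^2\sum_{\tau_k<\tau_i}(a_k+z_k')(a_i+z_i').$$

Given $\mathscr F_{\tau_i}$ and all earlier draws, $a_i$ has the same mean as $\mathbf 1_{J=i}$, and $z_i'$ has the same mean as $z_i\mathbf 1_{J\ne0}$. Hence

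$$\mathbb E\Big\langle\sum_{\tau_k<\tau_i}(a_k+z_k')(a_i+z_i')\Big\rangle\le(1+C)\,\mathbb E\Big\langle\sum_k(a_k+z_k')\Big\rangle\le(1+C)^2. \tag{22}$$

In the linear term, the product over the later picks averages to $\sigma_{\tau_i}$. By Theorem 1, the expected value of Algorithm 2 is therefore at least
$$1-\frac1e+\theta\,\mathbb E\sum_i\big(H_i(z_i)-H_i(\mathbf 1_{J=i})\big)-\theta^2(1+C)^2.$$
By (20), $\mathbb E\sum_iH_i(\mathbf 1_{J=i})\to1/e$. If (21) failed, a small fixed $\theta$ would contradict the choice of the priors. □

We now introduce the geometry. Let $b=\min\{\beta,1\}/3$. For a strategy with a share, its *territory* is the set of nodes where the share is at least $e^{-b}$. Its *halo* is the set where its detection probability is at least $e^{-3b}$. Since $e^{-b}>1/2$, the territories in one replica are disjoint. The Elfes model enters only through the following fact.

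> **Nesting.** If a territory of agent $i$ meets a territory of agent $k$, and $\lambda_k\le\lambda_i$, then the first territory lies in the halo belonging to the second.

Indeed, every node of the first territory is within distance $2b/\lambda_i+b/\lambda_k\le3b/\lambda_k\le\delta_k$ of the position of agent $k$.

A *free replica of density $s$* is a replica at a fresh random set $S$ that contains each agent independently with probability $s$. We take $s$ to be either a constant in $(0,1)$ or an independent uniform point of $I=[1/40,1/20]$. Given the instance, free replicas are independent of one another and of the run of Algorithm 1. The *exceptional set* $X$ of a replica consists of the nodes that lie in the halo of some member but outside that member's territory.

**Lemma 6.** *A free replica with territories $\hat T_i$ satisfies*

$$\mathbb E_\mu\sum_{i\in S}|\hat g_i-\mathbf 1_{\hat T_i}|\to0,\qquad\mathbb E\,w(X)\to0. \tag{23}$$

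*Two free replicas, with sets $S^1,S^2$ and territories $T_i^1,T_i^2$, satisfy*

$$\mathbb E\sum_{i\in S^1\cap S^2}\Big(\big|H_i(T_i^1)-H_i(T_i^2)\big|+\big|w(T_i^1)-w(T_i^2)\big|\Big)\to0. \tag{24}$$

**Proof.** Let $\Lambda=\sum_ip(O_i,\cdot)$. Scale down the functions $p(O_i,\cdot)$ to form an oblivious plan with sum $\min\{\Lambda,2\}$. Lemma 5 gives $\mathbb E_\mu\min\{\Lambda,2\}\le1+o(1)$. On the other hand,
$$\Lambda\ge1-\prod_i(1-p(O_i,\cdot))=m_1\to1.$$
Thus $\Lambda\to1$ in $\mu$-probability.

If every term of $\Lambda$ is at most $1-\varepsilon$, then $1-m_1\ge\varepsilon^{\Lambda/(1-\varepsilon)}$. So the largest term tends to 1, and the sum of the others tends to 0. This proves (23) with $O$ in place of the replica. Given the data of $S$, the law of the replica is within total variation $1-m(S)$ of the corresponding law of $O$ under $\mu$. Lemma 4 now gives (23).

Extend each of the two replicas to an oblivious plan of load 2 by giving $(O_i,g_i)$ to the agents outside its set. Call these plans $z^1$ and $z^2$. By Lemma 4, each has $\mathbb E\sum_iw(z_i)\to1$. By (20), each therefore has $\mathbb E\sum_iH_i(z_i)\to1/e$.

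Giving agent $i$ whichever of $z_i^1,z_i^2$ has the larger $H_i$ defines a plan of load 4. By (21),
$$\mathbb E\sum_i|H_i(z_i^1)-H_i(z_i^2)|\to0.$$
By (20), the same holds with $w$ in place of $H_i$. Finally, (23) lets us replace shares by territories. □

Lemma 6 says that an agent is indifferent between its strategies in different replicas. We show that this confines many agents to regions which another replica assigns to someone else.

Let $T_k$ be the territory of the pick of agent $k$. By the backward property, for any nonnegative function $\psi$,

$$\mathbb E\sum_{\tau_k\in I}\psi(k,S_{\tau_k},\text{pick of }k)=\int_I\mathbb E\sum_{k\in S}\psi(k,S,\hat O_k,\hat g_k)\,\frac{ds}s, \tag{25}$$

where the right side refers to a free replica of density $s$. In particular, $\mathbb E_\mu\sum_{\tau_k\in I}|a_k-\mathbf 1_{T_k}|\to0$.

Take a first free replica whose density is uniform on $I$, and put $v_i=w(T_i^1)$. By (23), we can choose positive numbers $\zeta\to0$ with $\mathbb E\,w(X^1)/\zeta\to0$. Say that pick $k$ *covers* agent $i\in S^1$ if
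$$\tau_k\in I,\qquad\tau_k<\tau_i,\qquad w(T_i^1\setminus T_k)\le\zeta v_i.$$
Let $\mathscr N$ be the set of covered agents. For $i\in\mathscr N$, let $k(i)$ be the covering pick with the largest decay factor, with ties broken by index.

*Step 1: covered agents are confined.* We show that any second free replica satisfies

$$\mathbb E\sum_{i\in\mathscr N\cap S^2}\big|w(T_i^2\cap T_{k(i)})-v_i\big|\to0. \tag{26}$$

Since the territories $T_i^1$ are disjoint,
$$\mathbb E\sum_{i\in\mathscr N}H_i(T_i^1)\le\zeta+\mathbb E_\mu\sum_{\tau_k\in I}|a_k-\mathbf 1_{T_k}|\to0.$$
By (24), $\mathbb E\sum_{i\in\mathscr N\cap S^2}H_i(T_i^2)\to0$ as well.

Fix $i$ and a node, and let $\mathbb E'$ average over the picks alone. For each $k$ that arrives before $i$, put
$$r_k=\mathbb E'[1-a_k],\qquad r_k'=\mathbb E'[\mathbf 1_{k\text{ covers }i}(1-a_k)].$$
The picks are independent and $r_k-r_k'\le r_k(1-r_k')$. Hence

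$$\mathbb E'[\mathbf 1_{i\in\mathscr N}W_{\tau_i-}]=\prod_kr_k-\prod_k(r_k-r_k')\ge\tfrac12U_{\tau_i-}\min\Big\{1,\sum_kr_k'\Big\}\ge\tfrac12U_{\tau_i-}\mathbb E'[\mathbf 1_{i\in\mathscr N}(1-a_{k(i)})].$$

Outside $T_{k(i)}$ we have $1-a_{k(i)}\ge1-e^{-b}$. It follows that
$$\mathbb E\sum_{i\in\mathscr N\cap S^2}w\big(\mathbf 1_{T_i^2\setminus T_{k(i)}}U_{\tau_i-}\sigma_{\tau_i}\big)\to0.$$

The factor $U_{\tau_i-}\sigma_{\tau_i}$ can be removed. Indeed, consider the pairs $(i,j)$ with $j\in T_i^2$ for which $U_{\tau_i-}<\varepsilon$ or $\sigma_{\tau_i}<1/3$. By Lemma 4 and the conditioning used for (20), their expected weight is at most
$$\int_0^1\min\{1,2\varepsilon/(1-t)^2\}\,dt+o(1),$$
and the integral vanishes as $\varepsilon\to0$. Together with (24), this proves (26).

*Step 2: covered agents are small.* Fix $\varepsilon\in(0,1)$, and let
$$\mathscr L=\{i\in\mathscr N:v_i>\varepsilon\,w(T_{k(i)})\}.$$
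Take a second free replica of density $s=\varepsilon/2$, with shares $\hat g_i$. For $i\in\mathscr L\cap S^2$, average $w(\hat g_i\mathbf 1_{T_{k(i)}})$ over the draw of this replica, keeping $S^2$ fixed. The result is at most
$$s\,w(T_{k(i)})+w\big((h_i(S^2)-s)_+\big)\le\frac{v_i}2+w\big((h_i(S^2)-s)_+\big).$$
The last terms sum to at most $w((q(S^2)-s)_+)$, whose mean tends to zero by Lemma 4.

Comparing with (23) and (26) gives $\mathbb E\sum_{i\in\mathscr L\cap S^2}v_i\to0$. Since $S^2$ is independent of $\mathscr L$ and the $v_i$,

$$\mathbb E\sum_{i\in\mathscr L}v_i\to0. \tag{27}$$

*Step 3: many covering picks are enclosed.* From now on, the second free replica has density $s_2$ uniform on $I$. Call pick $k$ *enclosed* if $T_k$ lies in the halo of a member of this replica. We show that, for an absolute constant $c_*>0$,

$$\mathbb E\sum_{i\in\mathscr N,\ k(i)\text{ enclosed}}v_i\ \ge\ c_*-o(1). \tag{28}$$

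Take one more free replica, numbered 0, whose density is also uniform on $I$. Under $\mu$, consider the event that the node lies in territories $T_k^0$, $T_i^1$ and $T_l^2$ of all three replicas, and that

$$\lambda_l\le\lambda_k\le\lambda_i,\qquad i\notin S^0,\qquad w(T_i^1\setminus T_k^0)\le\zeta v_i. \tag{29}$$

Condition on the node, the instance, and the density $s$ and the set of one replica. By (23) and Lemma 4, the probability that the node lies in one of its territories tends to $s$ in $L^1(\mu)$. Let $\bar s=3/80$ be the mean density.

- The node lies in territories of all three replicas with probability $\bar s^3+o(1)$.
- The replicas are exchangeable, so the first condition in (29) holds on at least one sixth of this event.
- Since the density of replica 0 is at most $1/20$, the second condition fails on a part of probability at most $\bar s^3/20+o(1)$.
- Under the first condition, nesting gives $T_i^1\setminus T_k^0\subseteq X^0$. The third condition then fails on a part of probability at most $\mathbb E\,w(X^0)/\zeta\to0$.

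Thus the event has probability at least $\bar s^3/10-o(1)$.

Let $Y$ count the picks with $\tau_k\in I$ that realize this event when $(S_{\tau_k},T_k)$ replaces $(S^0,T_k^0)$. By (25), $\mathbb E_\mu Y\ge\bar s^3/20-o(1)$. Also $Y\le2\sum_ka_k$, and (22) with $C=0$ gives $\mathbb E\langle(\sum_ka_k)^2\rangle\le3$. By the Cauchy–Schwarz inequality, $\mu[Y\ge1]\ge c_*-o(1)$ with $c_*=\bar s^6/4800$.

If $Y\ge1$, the agent $i$ whose territory $T_i^1$ contains the node is covered, and $\lambda_{k(i)}\ge\lambda_l$. Except with probability $\zeta$, the node also lies in $T_{k(i)}$. Nesting then shows that $k(i)$ is enclosed. This proves (28).

*Step 4: contradiction.* For each pick $k$, let $Z_k$ be the sum of $v_i$ over the agents $i\in\mathscr N\setminus\mathscr L$ with $k(i)=k$. Let $Z_k'$ be the same sum restricted to $S^2$. Once $\zeta\le1/2$, disjointness gives $Z_k\le2w(T_k)$. Also $\mathbb E\sum_kw(T_k)\le2$.

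Condition on everything except $S^2$ and its replica. Then $Z_k'$ has mean $s_2Z_k$ and variance at most $2\varepsilon\,w(T_k)^2$. Hence $\mathbb E\sum_k|Z_k'-s_2Z_k|\le2\sqrt{2\varepsilon}$. By (27) and (28),

$$\mathbb E\sum_{k\text{ enclosed}}Z_k'\ \ge\ \frac{c_*}{40}-2\sqrt{2\varepsilon}-o(1). \tag{30}$$

Now let $T_k$ lie in the halo of member $l$ of the second replica. Agent $l$ contributes at most $\varepsilon\,w(T_k)$ to $Z_k'$. For every other $i\in S^2$, the set $T_i^2\cap T_k$ lies in the halo of $l$ but outside the territory of $l$. It is therefore contained in $X^2$. By (26) and (23),

$$\mathbb E\sum_{k\text{ enclosed}}Z_k'\ \le\ 2\varepsilon+\mathbb E\,w(X^2)+o(1)=2\varepsilon+o(1).$$

For a small enough $\varepsilon$, this contradicts (30). □

## 4. Tightness of the ratios

The bounds in this section hold for randomized algorithms with unrestricted computation.

### 4.1. Sensors with little decay

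**Theorem 3.** *For arbitrary detection probabilities, no sequential algorithm has a ratio above $1-1/e$. On $\beta$-Elfes instances in general metric spaces, none has a ratio above $e^\beta(1-1/e)$.*

**Proof.** Let $Q=\{1,\dots,L\}^M$. The nodes are the maps $j:Q\to A$, with equal weights that sum to 1. Strategy $(i,v)$, where $v\in Q$, detects with certainty the nodes with $j(v)=i$, and no others. Draw $v^*\in Q$ uniformly, and give agent $i$ the strategies $(i,v)$ with $v_i=v_i^*$. If all agents use $v^*$, the value is 1.

A vector chosen for one agent is available to a given later agent with probability $1/L$. Except with probability $M^2/L$, all chosen vectors are therefore distinct, and the value is then $1-(1-1/M)^M$. Letting $L\to\infty$ and then $M\to\infty$ proves the first statement.

For the second, place each strategy at distance 1 from the nodes it detects, and set all other distances to 2. Let $\delta_i=1$ and $\lambda_i=\beta$. The optimum is at least $e^{-\beta}$, and the value of no solution increases. □

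Thus Theorem 1 is tight, and $c(\beta)\to0$ as $\beta\to0$.

### 4.2. Adversarial order

**Theorem 4.** *For every $\beta>0$, if an adversary fixes the order in advance, no sequential algorithm has a ratio above $1/2$ on $\beta$-Elfes instances on a line.*

**Proof.** The nodes are the leaves of a $k$-ary tree of depth $n$, with equal weights that sum to 1. Place the leaf $(d_1,\dots,d_n)\in\{0,\dots,k-1\}^n$ at $\sum_rd_r\varepsilon^r$, and place the internal vertices at the corresponding partial sums.

An agent attached to a vertex of depth $r-1$ may choose the position of any of its $k$ children. It has $\delta=\varepsilon^r/2$ and $\lambda=\beta/\delta$. For small $\varepsilon$, it detects only the leaves below the chosen child, each with probability tending to 1 as $\varepsilon\to0$.

Declare the root active. Each active internal vertex receives an agent and retires one uniformly random child. Its other children are active. The agents arrive in order of depth. Choosing the retired children gives a value that tends to $1-(1-1/k)^n$ as $\varepsilon\to0$.

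To bound an algorithm, treat its detections as certain. Let $y_r$ be the expected weight below those active vertices of depth $r$ that agents of smaller depth have left uncovered. The agents of depth $r$ gain $y_r/k$. Each retired child is independent of the choice made at its parent, so $y_{r+1}=(1-1/k)^2y_r$. The total gain is at most $k/(2k-1)$. Let $\varepsilon\to0$, then $n\to\infty$, and then $k\to\infty$. □

The sequential greedy algorithm attains $1/2$ (Fisher et al., 1978), so it is optimal in this setting.

## 5. Conclusions

We studied how much is lost when sensing agents are committed one at a time. Under an adversarial order, the sequential greedy algorithm cannot be improved. Under a random order, posterior sampling attains the optimal ratio $1-1/e$ for arbitrary detection probabilities. For Elfes sensors with $\lambda_i\delta_i$ bounded below, an occasional second choice gives a strictly larger ratio, in every metric space and for arbitrarily heterogeneous agents.

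Three questions remain. The first is to find a useful numerical value for $c(\beta)$. The second is to attain the ratio of Theorem 2 in polynomial time, since our algorithms rely on the minimax theorem and on exact posteriors. The third is whether the lower bound on $\lambda_i\delta_i$ can be removed in the plane, where the construction of Theorem 3 does not apply.
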